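\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{A Weyl-type law for the coarse spaces of Domain Decomposition\\ methods for periodic Saddle Point problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\begin{abstract}
Adaptive domain decomposition (DD) methods guarantee a condition number, but not the size of their coarse space. We determine the size that is needed for saddle point problems whose diagonal blocks are sums of local positive semidefinite matrices and whose discretization is periodic outside a set of boundary cells. Let $m(L)$ be $L^d$ times the volume of the real frequencies lying within $1/L$ of a complex zero of the determinant of the symbol or of its primal block. On subdomains about $L$ cells wide with generous overlap, a Schwarz method has bounded condition number with $O(m(L))$ coarse vectors per subdomain, plus a surface term. Conversely, every block preconditioner of the form ``local plus low rank'' with bounded condition number needs a rank of this order, up to a constant rescaling of $L$. The constants depend on the number of unknowns per period but not on the coefficients, and no inf-sup condition is assumed. We deduce that the number of coarse vectors needed per subdomain in the bulk is bounded if and only if these determinants are elliptic at each real zero. Applications include constant rank constraints, fibre-reinforced rubber and the $Q_1$--$P_0$ element.
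\end{abstract}

\section{Introduction}

Constrained problems in mechanics, electromagnetism and optimal control lead to large saddle point systems, which are often solved in parallel by domain decomposition (DD). Such a method scales only if two quantities stay bounded: the condition number and the number of coarse vectors per subdomain.

For particular constraints, efficient methods use the structure of the problem, see e.g.\ \cite{Hiptmair,KP,Schoberl}. The role of a local splitting of the kernel is analysed in \cite{LWXZ,Bhattacharjee}. Spectral coarse spaces dispense with such knowledge. The GenEO method \cite{GenEO} was extended to saddle point problems by Nataf and Tournier \cite{NT}; see also \cite{AJNT} for an algebraic construction and \cite{DJNT} for a survey. In \cite{NT} the condition number is controlled for an arbitrary sparse constraint. The size of the primal coarse space, however, is an assumption, and that of the dual one is observed in experiments. This leaves open for which constraints a small coarse space exists, and how large it has to be for the others.

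We answer both questions for discretizations that are periodic in the bulk. As in \cite{NT}, we consider
\[
\cA:=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix},\qquad S:=C+BA^{-1}B^T,
\]
where $A$ and $C$ are sums of local positive semidefinite matrices, $A$ and $S$ are positive definite, and $C=0$ is allowed. The task is to precondition $A$ and $S$. Let $A(\theta)$ and $\cA(\theta)$ be the Fourier symbols, and let $L$ be the width of a subdomain counted in periods, so that $L$ plays the role of $H/h$. The answer is given by
\begin{equation}\label{eq:m}
\boxed{\,m(L):=L^d\,\mathrm{vol}\big\{\theta\text{ real}:\ \det A\,\det\cA\text{ has a complex zero within }1/L\text{ of }\theta\big\}.}
\end{equation}
\begin{itemize}
\item A Schwarz method with generous overlap, whose local solvers use no information on $\ker B$, has bounded condition number with $O(m(L))$ coarse vectors per subdomain and $O(1)$ more per boundary cell (Theorem~\ref{th:upper}). At the price of a polylogarithmic factor, the former are explicit and locally supported.
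\item No pair of preconditioners of the form ``local plus low rank'' does better in the bulk, up to constant factors in the rank and in $L$ (Theorem~\ref{th:lower}). The local part need not be periodic, positive or stable, and the coarse vectors may be global.
\end{itemize}
The constants depend only on the space dimension, the size of the period cell and the target condition number. They are uniform in the Lam\'e coefficients, anisotropies, penalties and contrasts within a period. Non periodic coefficients are allowed if they stay within a bounded factor of periodic ones. Unstructured meshes are not covered.

The closest earlier idea is Brandt's principle that the determinant of a discrete system governs its relaxation, together with his notion of $h$-ellipticity \cite{BD,Brandt}. Real zeros of the symbol also guide the design of multigrid methods for Toeplitz matrices \cite{FS}, and the limitations of Schwarz smoothers for anisotropic diffusion are studied by Fourier analysis in \cite{KSP}. These works design or analyse particular methods. To our knowledge, a two-sided estimate of the coarse dimension for general systems has not been given before. Real zeros do not suffice for it: a single one can cost $O(1)$ or $L^{1/2}$ vectors per subdomain.

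In \S\,\ref{sec:setting} we fix the setting. In \S\,\ref{sec:upper} we build the preconditioners for $A$ and $S$, and in \S\,\ref{sec:lower} we prove the lower bound. The two are combined in \S\,\ref{sec:recap}, which also gives the criterion for scalability. In \S\,\ref{sec:examples} we compute $m(L)$ for several problems.

\section{Periodic saddle point problems}\label{sec:setting}

Rows and columns of all matrices are attached to \emph{sites} $x\in\Z^d$. A matrix has \emph{range} $r$ if its entries vanish between sites at distance larger than $r$. Sites and frequencies are measured in the maximum norm $|\cdot|$, and vectors in the Euclidean norm $\|\cdot\|$.

\begin{assumption}[local splitting]\label{as:local}
We have $A=G^TG$ and $C=G_C^TG_C$. The real matrices $G$, $G_C$ and $B$ have range $1$, with at most $b$ rows and $b$ columns at each site of a finite set $\Omega$, and none elsewhere. The matrices $A$ and $S$ are positive definite.
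\end{assumption}

For finite elements, a site is a cell of the mesh or a group of cells, and the rows of $G$ and $G_C$ come from square roots of the element matrices.

A \emph{stencil} is a triple of translation invariant matrices $G,G_C,B$ on all of $\Z^d$, with the same bounds on range and size. It has $n_u\ge1$ primal and $n_p\ge1$ dual unknowns per site. A translation invariant matrix $M$ maps $ve^{i\theta\cdot x}$ to $M(\theta)ve^{i\theta\cdot x}$, where the symbol $M(\theta)$ is a trigonometric polynomial on $\T^d=(\R/2\pi\Z)^d$. We set
\[
\Delta_A:=\det A(\theta),\qquad \Delta_S:=(-1)^{n_p}\det\cA(\theta)=\det A(\theta)\det S(\theta),\qquad \Delta:=\Delta_A\Delta_S .
\]
These trigonometric polynomials are non negative for real $\theta$ and have degree at most $6b$ in each variable.

\begin{assumption}[periodic bulk]\label{as:periodic}
We are given a stencil with $\Delta\not\equiv0$ and a set $\Omega^\circ\subset\Omega$ of \emph{regular} sites. A regular site and its neighbours belong to $\Omega$ and carry the same row and column indices as in the stencil. The rows and columns of $G,G_C,B$ attached to a regular site are those of the stencil.
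\end{assumption}

Both assumptions hold throughout. The set $\Sigma:=\Omega\setminus\Omega^\circ$ contains the boundary and any defects, and nothing more is required there. In particular the boundary conditions are arbitrary. Let
\[
\varrho(\theta):=\min\big(1,\dist(\theta,\{\zeta\in\mathbb C^d:\Delta(\zeta)=0\})\big),\qquad W(t):=\mathrm{vol}\{\theta\in\T^d:\varrho(\theta)<t\},
\]
with $\mathrm{vol}\,\T^d=1$. The function $\varrho$ is $1$-Lipschitz, and \eqref{eq:m} reads $m(L)=L^dW(1/L)$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ and the positive constants $c_0,c_1,c_2$ depend only on $d$ and $b$.

The next lemma relates $\varrho$ to the real values of $\Delta$. It is a periodic form of a classical fact, see \cite[\S\,11.1]{Hormander}. We put $\nu:=12bd$.

\begin{lemma}\label{lem:poly}
Let $\theta$ be real and $0<t\le1$.
\begin{itemize}
\item[(a)] If $\varrho(\theta)>0$ and $f\in\{\Delta_A,\Delta_S,\Delta\}$, then $f(\theta+\eta)\le f(\theta)\,(1+2|\eta|/\varrho(\theta))^\nu$ for all real $\eta$.
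\item[(b)] If $\Delta(\theta+\eta)\le\gamma\Delta(\theta)$ for all real $\eta$ with $|\eta|\le t$, then $\varrho(\theta)\gtrsim t/\gamma$.
\item[(c)] There is a real $\theta'$ with $|\theta'-\theta|\le t$ and $\varrho(\theta')\gtrsim t$.
\item[(d)] We have $W(t)\lesssim t^{c_0}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f(\theta+\eta)=e^{-6bi\sum_j\eta_j}P(w)$ with $w_j=e^{i\eta_j}-1$. The polynomial $P$ has degree at most $12b$ in each variable. It has no zero with $|w|<\varrho(\theta)/2$, because $|\log(1+w_j)|\le2|w_j|$ there. Factoring $s\mapsto P(sw)$ gives $|P(w)|\le|P(0)|(1+2|w|/\varrho(\theta))^\nu$. Since $|w|\le|\eta|$ for real $\eta$, this proves (a).

Now take $f=\Delta$. Tensor Lagrange interpolation at the nodes $e^{ikt/(12b)}-1$, $0\le k\le12b$, gives
\begin{equation}\label{eq:interp}
\max_{|w|\le2t}|P(w)|\lesssim\max_{\eta\text{ real},\ |\eta|\le t}\Delta(\theta+\eta).
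\end{equation}
In case (b) we have $P(0)\ne0$, and the Schwarz lemma yields $|P(w)-P(0)|\lesssim\gamma|P(0)||w|/t$ for $|w|\le2t$. This proves (b). For (c), let $\theta'$ attain the maximum on the right of \eqref{eq:interp}. By \eqref{eq:interp}, part (b) applies at $\theta'$ with $\gamma\lesssim1$.

By (c) and the Lipschitz bound, there is an integer $2\le k\lesssim1$ with the following property. If a cube of side $s\le1$ is cut into $k^d$ equal cubes, then $\varrho\ge s/k$ on one of them. Starting from cubes of side $\pi/4$ and iterating, we get $W(k^{-j}\pi/4)\le(1-k^{-d})^j$, which gives (d).
\end{proof}

\section{Preconditioning of $A$ and of the Schur complement}\label{sec:upper}

From now on $L\ge2b$ is an integer. Let $\Omega\subset[0,\ell)^d$, where $\ell$ is a multiple of $L$, and let $N:=(\ell/L)^d$. The subdomains are the cubes
\[
Q_y:=y+[-L,3L]^d,\qquad y\in L\Z^d .
\]
The number of those that meet $\Omega$ is $\lesssim N$.

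\subsection{One-level DD}

We treat $K=A$ and $K=S$ together by writing
\begin{equation}\label{eq:min}
(Kv,v)=\min\{\|Jz\|^2:\ z\in X,\ Ez=v\},\qquad X:=\ker\cD,
\end{equation}
with the following choices:
\[
\begin{array}{lllll}
K=A:& z=u,& \cD\text{ has no rows},& Jz=Gu,& Ez=u,\\[2pt]
K=S:& z=(\sigma,p),& \cD z=G^T\sigma-B^Tp,& Jz=(\sigma,G_Cp),& Ez=p.
\end{array}
\]
For $K=S$ this is the principle of complementary energy. In both cases $J$ and $\cD$ have range $1$, and $J$ is injective on $X$. Formula \eqref{eq:min} also holds for the symbols at any real $\theta$ with $\Delta(\theta)>0$.

Let $X_y$ be the space of $z\in X$ supported in $Q_y$. We define local solvers $\Gamma_y$ and a one-level preconditioner by
\begin{equation}\label{eq:onelevel}
(\Gamma_yf,f):=\max_{z\in X_y}\big(2\,\mathrm{Re}(f,Ez)-\|Jz\|^2\big),\qquad \boxed{F_K:=\sum_y\Gamma_y\,.}
\end{equation}
For $K=A$ this is the additive Schwarz method. For $K=S$, let $\tilde R_y$ be the restriction of the dual unknowns to $Q_y$ and let $A_y^{Neu}:=G^T1_{Q_y}G$. The optimality conditions show that $\Gamma_yf=\tilde R_y^Tp$, where
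\[
\begin{pmatrix}A_y^{Neu}&B^T\tilde R_y^T\\ \tilde R_yB&-\tilde R_yC\tilde R_y^T\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}0\\ -\tilde R_yf\end{pmatrix}.
\]
This sparse local system is solvable and determines $p$ uniquely. Unlike the dual solver of \cite{NT}, it involves no partition of unity.

\paragraph{Continuity.} By finite overlap, $\|J\sum_yz_y\|^2\le k_0\sum_y\|Jz_y\|^2$ for $z_y\in X_y$, with $k_0\lesssim1$. Together with \eqref{eq:min} and \eqref{eq:onelevel}, this gives
\begin{equation}\label{eq:cont}
F_K\le k_0K^{-1}.
\end{equation}

\subsection{Reduction to the determinant}

The obstacle to a stable decomposition is that a cutoff function destroys the constraint $\cD z=0$, and may increase the energy by a factor depending on the coefficients. We therefore cut off a potential of $z$. The potential comes from the Cauchy--Binet formula, in the spirit of the formulas for least squares solutions in \cite{BT}. Potentials for differential operators of constant rank are constructed in \cite{Raita}. Here no rank condition is needed. In this subsection $J$ and $\cD$ are those of the stencil.

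\begin{lemma}\label{lem:CB}
There is a real translation invariant matrix $\Phi$ of range $2b$, with $\lesssim1$ columns per site, such that for every real $\theta$ and every vector $\alpha$,
\[
\cD(\theta)\Phi(\theta)=0,\qquad \|J(\theta)\Phi(\theta)\alpha\|^2\le\Delta_K(\theta)\|\alpha\|^2 .
\]
If $\Delta_K(\theta)>0$ and $\cD(\theta)z=0$, then $\alpha:=\Delta_K^{-1}\Phi^*J^*Jz$ satisfies $\Phi\alpha=z$ and $\Delta_K\|\alpha\|^2=\|Jz\|^2$.
\end{lemma}

\begin{proof}
Let $\cD(\theta)$ have $n_c$ rows and $n_z$ columns. Since $G(\theta)$ has at least $n_u$ rows, $n_c<n_z\le2b$. For each set $I$ of $n_z-n_c-1$ rows of $J(\theta)$, define a column $\phi_I(\theta)$ by
\[
w\,\phi_I=\det\begin{pmatrix}\cD\\ J_I\\ w\end{pmatrix}\quad\text{for all row vectors }w,
\]
and let $\Phi:=(\phi_I)_I$. Then $\Phi$ has range $2b$ and $\cD\Phi=0$.

Put $Y_s:=J^*J+s\,\cD^*\cD$ for $s>0$. We have $w\adj(Y_s)w^*=\det(Y_s+w^*w)-\det Y_s$. By Cauchy--Binet, this is the sum of the squared moduli of those maximal minors of the stacked matrix $(\sqrt s\,\cD;J;w)$ that contain the last row. Hence the coefficient of $s^{n_c}$ in $\adj Y_s$ is $\Phi\Phi^*$.

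The coefficient of $s^{n_c}$ in $\det Y_s$ is $\Delta_K$. This is clear for $K=A$. For $K=S$ we have $n_c=n_u$, and eliminating $\sigma$ gives
\[
\det Y_s=\det(I+sA)\,\det\big(C+sB(I+sA)^{-1}B^*\big).
\]
Letting $s\to\infty$ proves the claim where $A(\theta)$ is invertible, and hence everywhere by continuity.

If $\cD z=0$, then $\adj(Y_s)J^*Jz=(\det Y_s)z$. Comparing the coefficients of $s^{n_c}$, we obtain
\[
\boxed{\Phi\Phi^*J^*Jz=\Delta_K\,z\qquad\text{for all }z\in\ker\cD(\theta).}
\]
The last assertion of the lemma follows. Applied to the columns of $\Phi$, the identity shows that $Y:=J\Phi$ satisfies $YY^*Y=\Delta_KY$. Thus every non zero singular value of $Y$ equals $\sqrt{\Delta_K}$.
\end{proof}

A \emph{window} is a smooth function $\varphi$ on $\R^d$ supported in $[0,2]^d$, and $\|\varphi\|_*$ is its $C^{\nu+d+1}$ norm. We fix a real window $\chi$ with $\sum_{j\in\Z^d}\chi(\cdot-j)=1$.

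\begin{lemma}\label{lem:window}
Let $\ell$ be any multiple of $L$, and let $\theta$ run over a subset of a coset of $(2\pi/\ell)\Z^d$ in $\T^d$ on which $\varrho>0$. For each $\theta$, let $\varphi_\theta$ be a window, let $\hat z_\theta\in\ker\cD(\theta)$, and let $\alpha_\theta$ be its potential from Lemma~\ref{lem:CB}. For $y\in L\Z^d$ put
\begin{equation}\label{eq:zy}
z_y:=\Phi\psi_y,\qquad \psi_y(x):=\sum_\theta\alpha_\theta\,e^{i\theta\cdot x}\varphi_\theta\Big(\frac{x-y}L\Big).
\end{equation}
Then $z_y$ is supported in $Q_y$, $\cD z_y=0$, and
\[
\sum_{y\bmod\ell}\|Jz_y\|^2\lesssim\ell^d\sum_\theta\|\varphi_\theta\|_*^2\Big(1+\frac1{L\varrho(\theta)}\Big)^{\nu}\|J(\theta)\hat z_\theta\|^2 .
\]
\end{lemma}

\begin{proof}
The first two claims follow from Lemma~\ref{lem:CB} and $L\ge2b$. Let $g_\theta(\eta):=\sum_x\varphi_\theta(x/L)e^{-i\eta\cdot x}$. Summation by parts gives
\[
|g_\theta(\eta)|\lesssim L^d\|\varphi_\theta\|_*(1+L|\eta|)^{-\nu-d-1},
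\]
where $|\eta|$ is the distance to $0$ in $\T^d$. The Fourier transform of $\psi_y$ is
\[
\hat\psi_y(\xi)=e^{-i\xi\cdot y}\sum_\theta\alpha_\theta e^{i\theta\cdot y}g_\theta(\xi-\theta).
\]
When $\|\hat\psi_y(\xi)\|^2$ is summed over $y$ modulo $\ell$, only pairs of frequencies that are congruent modulo $2\pi/L$ remain. Over one congruence class, $\sum_\theta(1+L|\xi-\theta|)^{-d-1}\lesssim1$. By the Cauchy--Schwarz inequality,
\[
\sum_{y\bmod\ell}\|\hat\psi_y(\xi)\|^2\lesssim(\ell/L)^d\sum_\theta\|\alpha_\theta\|^2(1+L|\xi-\theta|)^{d+1}|g_\theta(\xi-\theta)|^2 .
\]
Lemma~\ref{lem:CB} gives $\|Jz_y\|^2\le\int_{\T^d}\Delta_K\|\hat\psi_y\|^2$, and Lemma~\ref{lem:poly}(a) gives
\[
\Delta_K(\xi)\lesssim\Delta_K(\theta)\,(1+L|\xi-\theta|)^\nu\big(1+1/(L\varrho(\theta))\big)^\nu .
\]
It remains to integrate in $\xi$ and to use $\Delta_K(\theta)\|\alpha_\theta\|^2=\|J(\theta)\hat z_\theta\|^2$.
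\end{proof}

\subsection{Two-level DD}

For a coarse space $V_0$ with basis matrix $Z$, we set
\begin{equation}\label{eq:twolevel}
\boxed{M_K^{-1}:=\Gamma_{V_0}+F_K,\qquad\Gamma_{V_0}:=Z(Z^TKZ)^{-1}Z^T.}
\end{equation}

\begin{theorem}\label{th:upper}
Let $K=A$ or $K=S$. Under Assumptions~\ref{as:local} and \ref{as:periodic}, the space $V_0$ can be chosen so that $M_K^{-1}\asymp K^{-1}$, in either of the following ways.
\begin{itemize}
\item[(i)] $\dim V_0\lesssim N\,m(L)+|\Sigma|$.
\item[(ii)] $V_0$ is spanned by $\lesssim m(L)\log^d\ell$ explicit vectors supported in each subdomain, and by $\lesssim|\Sigma|$ other vectors.
\end{itemize}
Suppose moreover that for some finite non empty set $\Theta\subset\T^d$,
\begin{equation}\label{eq:elliptic}
\dist(\theta,\Theta)\le\gamma\,\varrho(\theta)\qquad\text{for all }\theta\in\T^d .
\end{equation}
Then, with equivalence constants that also depend on $\gamma$, there is a third choice.
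\begin{itemize}
\item[(iii)] $V_0$ is as in (ii), with $\lesssim|\Theta|$ explicit vectors in each subdomain.
\end{itemize}
\end{theorem}

The explicit vectors are the real and imaginary parts of the restrictions to $\Omega^\circ$ of
\begin{equation}\label{eq:explicit}
E\,\phi_I\Big(\chi\Big(\frac{x-y}L\Big)\,x^\beta e^{i\vartheta\cdot x}\Big),\qquad\vartheta\in\Theta,\quad\beta_1+\dots+\beta_d<t,
\end{equation}
where $\Theta$ and $t$ are specified in the proof. Their potentials form a partition of unity space in the sense of \cite{MB}. Polynomial coarse spaces of this kind are used for higher order elliptic problems in \cite{Park}.

\begin{proof}
We work with complex vectors. Let $V_e$ be the span of the explicit vectors, with $V_e=\{0\}$ in case (i). We call $\theta$ \emph{resonant} if $\varrho(\theta)<1/(2L)$.

\medskip\noindent\textbf{Choice of the frequencies.}
The number of points of a coset $\Xi$ of $(2\pi/\ell)\Z^d$ at which $\varrho<s$ has mean $\ell^dW(s)$ over the cosets. In case (i) we choose $\Xi$ with at most $Nm(L)$ resonant points. In cases (ii) and (iii), Lemma~\ref{lem:poly}(d) lets us choose $\Xi$ so that $\varrho\ge\ell^{-c_2}$ on $\Xi$.

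In case (ii), let $\Theta$ be a maximal $1/L$-separated set of resonant points of $\T^d$. The open balls of radius $1/(2L)$ about them are disjoint and lie in $\{\varrho<1/L\}$. Hence $|\Theta|\lesssim m(L)$.

\medskip\noindent\textbf{Choice of the windows.}
For non resonant $\theta\in\Xi$ we take $\varphi_\theta:=\chi$. For resonant $\theta\in\Xi$, in cases (ii) and (iii), let $\vartheta$ be a nearest point of $\Theta$ and put
\[
\varphi_\theta(s):=\chi(s)\,r\big(iL(\theta-\vartheta)\cdot s\big),\qquad r(w):=1-e^{-w}\sum_{j<t}\frac{w^j}{j!} .
\]
Then $e^{i\theta\cdot x}(\chi-\varphi_\theta)((x-y)/L)$ is $\chi((x-y)/L)e^{i\vartheta\cdot x}$ times a polynomial of degree less than $t$. Since $|r(w)|\le e^{2|w|}|w|^t/t!$, Cauchy's estimates give
\[
\|\varphi_\theta\|_*\lesssim e^{2a}a^t/t!,\qquad a:=3dL|\theta-\vartheta| .
\]
In case (ii) we have $a\le3d$, and we take $t\lesssim\log\ell$ with $(3d)^t/t!\le\ell^{-c_2\nu}$. In case (iii) we have $a\le3d\gamma L\varrho(\theta)$, and we take $t=\nu$. For all the windows defined,
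\begin{equation}\label{eq:windowbound}
\|\varphi_\theta\|_*^2\big(1+1/(L\varrho(\theta))\big)^\nu\lesssim1 .
\end{equation}
In case (iii) the constant here, and in the energy estimates below, depends on $\gamma$.

\medskip\noindent\textbf{Stable decomposition on the lattice.}
Let $z\in X$ vanish on $\Sigma$. Then $\cD z$ and $Jz$ can be computed with the stencil, and they are supported in $[0,\ell)^d$. Extend $z$ quasi-periodically from this cube to $z^\#=\sum_{\theta\in\Xi}\hat z_\theta e^{i\theta\cdot x}$. We have
\[
\cD(\theta)\hat z_\theta=0,\qquad\ell^d\sum_{\theta\in\Xi}\|J(\theta)\hat z_\theta\|^2=\|Jz\|^2 .
\]
In case (i) we require in addition that $\hat z_\theta=0$ for resonant $\theta$, and we omit these frequencies. Define $z_y$ by \eqref{eq:zy}; it depends linearly on $z$. The norm $\|Jz_y\|$ is $\ell$-periodic in $y$, so Lemma~\ref{lem:window} and \eqref{eq:windowbound} give
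\begin{equation}\label{eq:stable}
\sum_{y:\,Q_y\cap\Omega\ne\emptyset}\|Jz_y\|^2\lesssim\|Jz\|^2 .
\end{equation}
If all the windows were $\chi$, the $z_y$ would sum to $z^\#$. By our choice of windows, the restriction of $E(z^\#-\sum_yz_y)$ to $\Omega^\circ$ therefore belongs to $V_e$.

\medskip\noindent\textbf{Restriction to $\Omega$.}
We require finally that every $z_y$ vanishes at the sites within distance $2$ of $\Sigma$. By finite overlap, these are $\lesssim|\Sigma|$ linear conditions on $z$. Let $X'\subset X$ be the subspace defined by all our requirements. Its codimension $k$ satisfies $k\lesssim Nm(L)+|\Sigma|$ in case (i), and $k\lesssim|\Sigma|$ otherwise.

Let $z\in X'$, and let $z_y'$ be the restriction of $z_y$ to $\Omega^\circ$. Every path of neighbouring sites that leaves $\Omega^\circ$ passes through $\Sigma$. Hence the supports of $z_y'$ and $z_y-z_y'$ are at distance more than $2$. Since $\cD$ and $J$ have range $1$, we get $\cD z_y'=0$ and $\|Jz_y'\|\le\|Jz_y\|$. Thus
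\[
Ez=v_e+\sum_yEz_y',\qquad v_e\in V_e,\quad z_y'\in X_y .
\]
Moreover $(Kv_e,v_e)\le\|J(z-\sum_yz_y')\|^2\lesssim\|Jz\|^2$, by \eqref{eq:min}, \eqref{eq:stable} and finite overlap.

\medskip\noindent\textbf{Spectral estimate.}
The minimizer $z$ in \eqref{eq:min} depends linearly on $v$. It therefore lies in $X'$ for all $v$ in a subspace of codimension at most $k$. For such $v$, put $f:=Kv$ and $F':=\Gamma_{V_e}+F_K$. As in the abstract Schwarz theory \cite{TW}, the Cauchy--Schwarz inequality gives
\[
(Kv,v)=(f,v_e)+\sum_y(f,Ez_y')\lesssim(F'f,f)^{1/2}(Kv,v)^{1/2}.
\]
By the min-max principle, $F'K$ has at most $k$ eigenvalues below some $\tau\gtrsim1$. Let $U$ be the span of the corresponding real eigenvectors, and let $V_0:=V_e+U$. Then
\[
M_K^{-1}\ge\tfrac12(F'+\Gamma_U)\ge\tfrac12\min(\tau,1)K^{-1},
\]
while $M_K^{-1}\le(k_0+1)K^{-1}$ by \eqref{eq:cont}.
\end{proof}

\section{Lower bound for all two-level preconditioners}\label{sec:lower}

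We say that a symmetric positive definite matrix $M^{-1}$ is a \emph{two-level preconditioner of range $r$ and rank $k$} if it differs from a symmetric matrix of range $r$ by a matrix of rank at most $k$. This covers additive and balancing methods with any symmetric local solvers and any coarse space. By the Woodbury formula it also covers the preconditioners $M_A$ and $N_S$ of \cite{NT}. Their ranks add up to at most twice the total dimension of the two coarse spaces used there.

\begin{theorem}\label{th:lower}
Under Assumptions~\ref{as:local} and \ref{as:periodic}, let $M_A^{-1}$ and $M_S^{-1}$ be two-level preconditioners of range $4L$ and of ranks $k_A$ and $k_S$. Suppose that $M_A^{-1}A$ and $M_S^{-1}S$ have spectral condition numbers at most $\kappa$. Let $\Lambda:=c_1\kappa^{c_1}$, with $c_1$ large enough. If $\Omega^\circ$ contains $N'$ disjoint cubes of side at least $\Lambda L$, then
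\[
\boxed{k_A+k_S\gtrsim N'L^d\,W\Big(\frac1{\Lambda L}\Big)=N'\Lambda^{-d}\,m(\Lambda L).}
\]
\end{theorem}

Renaming $4L$ as $L$ changes only the constants, so in the proof the range is $L$. We construct a local operator that has few small positive eigenvalues if such preconditioners exist. We then show that the zeros of $\Delta$ force it to have many.

\subsection{Comparison with an averaged Schwarz operator}

Let $Y$ be an injective matrix of range $s$, with any number of rows per site. For $y\in\Z^d$, let $R_y$ be the restriction to $y+[-3s,3s]^d$, and let $P_y$ be the orthogonal projector onto $\im(YR_y^T)$. We set
\begin{equation}\label{eq:avg}
\bar F:=s^{-d}\sum_{y\in\Z^d}R_y^T(R_yY^TYR_y^T)^{-1}R_y,\qquad T:=Y\bar FY^T=s^{-d}\sum_{y\in\Z^d}P_y .
\end{equation}
Then $\bar F$ is positive definite, $T$ has range $8s$, and $0\le T\le9^d$. The non zero eigenvalues of $T$ are the eigenvalues of $\bar FY^TY$.

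\begin{lemma}\label{lem:compare}
Let $F$ be symmetric of range $s$, and suppose that all but at most $k$ eigenvalues of $FY^TY$ lie in $[a_0,a_1]$, with $a_0>0$. Then $T$ has at most $(7^d+1)k$ eigenvalues in $(0,a_0^2/a_1^2)$.
\end{lemma}

\begin{proof}
Let $U:=YFY^T$, and partition $\Z^d$ into cubes $Q$ of $s^d$ sites. The image of $U1_Q$ lies in $\im P_y$ for every $y\in Q$, and it is supported within distance $3s$ of $Q$. Let $k_Q$ be the number of singular values of $U1_Q$ that exceed $a_1$.

Colour the cubes periodically with $7^d$ colours. Within one colour, the maps $U1_Q$ have orthogonal domains and orthogonal images. Since $U$ has at most $k$ singular values above $a_1$, we obtain $\sum_Qk_Q\le7^dk$.

Let $f\in\im Y$ be orthogonal to the corresponding left singular vectors, and to the exceptional eigenvectors of $U$ in $\im Y$. Then $\|1_QUf\|\le a_1\|P_yf\|$ for all $y\in Q$, so that
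\[
a_0^2\|f\|^2\le\sum_Q\|1_QUf\|^2\le a_1^2\,(Tf,f).
\]
The min-max principle concludes the proof.
\end{proof}

Scale the two preconditioners so that both spectra lie in $[1/\kappa,1]$. A symmetric perturbation of rank $k$ moves at most $k$ further eigenvalues out of an interval. We may thus apply Lemma~\ref{lem:compare} with $Y=G$, $s=L$ and the local part of $M_A^{-1}$. Denote the operators \eqref{eq:avg} by $\bar F_A$ and $T_A$. We find that $\bar F_AA$ has $\lesssim k_A$ eigenvalues below $\kappa^{-2}$.

The lemma does not apply to $S$, which is not local. Here we use the main observation of \cite{NT}: replacing $A^{-1}$ by a Schwarz preconditioner turns $S$ into a sum of local positive semidefinite matrices and a matrix of low rank. Let
\[
\boxed{S_1:=C+B\bar F_AB^T.}
\]
This matrix is positive definite. It equals $Y_S^TY_S$, where $Y_S$ consists of $G_C$ and of the blocks $L^{-d/2}(R_yAR_y^T)^{-1/2}R_yB^T$, attached to the sites $y$. Thus $Y_S$ has range $4L$.

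Adding to $\bar F_A$ the coarse solve on its exceptional eigenvectors gives a matrix $S_0\ge0$ of rank $\lesssim k_A$ such that $\kappa^{-2}S\le S_0+S_1\le(9^d+1)S$. Let $F$ be the local part of $M_S^{-1}$. Then all but $\lesssim k_A+k_S$ eigenvalues of $FS_1$ lie in $[\kappa^{-3},9^d+1]$. We apply Lemma~\ref{lem:compare} with $Y=Y_S$ and $s=4L$, and denote the operators \eqref{eq:avg} by $\bar F_S$ and $T_S$.

The operator $\mathcal T:=T_A\oplus T_S$ has range $32L$ and norm at most $9^d$. We have shown that
\begin{equation}\label{eq:few}
\mathcal T\text{ has }\lesssim k_A+k_S\text{ eigenvalues in }\big(0,(9^d+1)^{-2}\kappa^{-6}\big).
\end{equation}

\subsection{The symbol of the averaged operator}

The same formulas, applied to the stencil, define a translation invariant operator $\mathcal T_\infty$ on $\Z^d$ with the same bounds on range and norm. The local matrices are invertible, because the symbols of $A$ and $S_1$ are positive definite almost everywhere. Moreover $\mathcal T_\infty f=\mathcal Tf$ whenever all sites within distance $100L$ of the support of $f$ are regular.

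The eigenvalues of $\mathcal T_\infty(\theta)$ are the $n_u$ eigenvalues of $\bar F_A(\theta)A(\theta)$, the $n_p$ eigenvalues of $\bar F_S(\theta)S_1(\theta)$, and zeros. Let $\mu_A(\theta)$ and $\mu_S(\theta)$ be the smallest eigenvalues in the first two groups, and let $\mu:=\min(\mu_A,\mu_S)$. This is the $(n_u+n_p)$-th largest eigenvalue of $\mathcal T_\infty(\theta)$. By Bernstein's inequality,
\begin{equation}\label{eq:lip}
|\mu(\theta)-\mu(\theta')|\lesssim L\,|\theta-\theta'| .
\end{equation}

\begin{lemma}\label{lem:mu}
Let $q:=n_un_p+n_u+n_p$. For all real $\theta$,
\[
\mu(\theta)^q\lesssim L\varrho(\theta)\qquad\text{and}\qquad\mu(\theta)\gtrsim\min(1,L\varrho(\theta))^{2\nu}.
\]
\end{lemma}

\begin{proof}
Where $A(\theta)$ is invertible, we have
\begin{equation}\label{eq:SS1}
\mu_AS\lesssim S_1\lesssim S .
\end{equation}
Let $g_A:=\det(\bar F_AA)$, so that $\mu_A^{n_u}\le g_A\lesssim\mu_A$. Consider
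\[
g:=g_A^{n_p+1}\det(\bar F_SS)=g_A^{n_p-1}(\det\bar F_A)^2\,(\det\bar F_S)\,\Delta .
\]
The second expression shows that $g$ is a trigonometric polynomial of degree $\lesssim L$ that vanishes at all complex zeros of $\Delta$. The first expression and \eqref{eq:SS1} show that $\mu^q\lesssim g\lesssim1$ for almost all real $\theta$, and hence for all of them. A trigonometric polynomial with these bounds satisfies $|g|\lesssim1$ in the strip $|\mathrm{Im}\,\zeta|\le2/L$, and so $|\nabla g|\lesssim L$ for $|\mathrm{Im}\,\zeta|\le1/L$. Therefore $g(\theta)\lesssim L\varrho(\theta)$, which is the first claim.

For the second claim, assume $\omega:=\min(1,L\varrho(\theta))^\nu>0$. Let $K\in\{A,S\}$ and let $f$ be a non zero vector. Let $\hat z_\theta$ be the minimizer in \eqref{eq:min}, for the symbols, with $v=K(\theta)^{-1}f$. Apply Lemma~\ref{lem:window} with $\ell=L$, the single frequency $\theta$ and the window $\chi$. We get $z_0$ supported in $[-L,3L]^d$, with $\cD z_0=0$ and
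\[
\|Jz_0\|^2\lesssim L^d\omega^{-1}f^*K(\theta)^{-1}f,\qquad(Ez_0,fe^{i\theta\cdot x})=L^df^*K(\theta)^{-1}f .
\]
The equality uses $\sum_x\chi(x/L)=L^d$. For $K=A$ we have $(Az_0,z_0)=\|Jz_0\|^2$. For $K=S$ and $z_0=(\sigma,p)$, the constraint gives
\[
(S_1p,p)=\|G_Cp\|^2+(T_A\sigma,\sigma)\lesssim\|Jz_0\|^2 .
\]
By \eqref{eq:avg}, $f^*\bar F(\theta)f$ is the maximum of $s^{-d}|(v,fe^{i\theta\cdot x})|^2/\|Yv\|^2$ over $v$ supported in $[-3s,3s]^d$. Taking $v=Ez_0$ yields $\bar F_K(\theta)\gtrsim\omega K(\theta)^{-1}$. Hence $\mu_A\gtrsim\omega$, and $\mu_S\gtrsim\omega^2$ by \eqref{eq:SS1}.
\end{proof}

\subsection{Localization}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By Lemmas~\ref{lem:poly}(c) and \ref{lem:mu}, there is $\mu_0\gtrsim1$ such that every real frequency is within $1/L$ of one at which $\mu\ge\mu_0$. Put
\[
\varepsilon:=\min\big(\mu_0,(9^d+1)^{-2}\kappa^{-6}\big).
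\]
By Lemma~\ref{lem:mu}, there is $\delta\asymp\varepsilon^q$ such that $\varrho<\delta/L$ implies $\mu\le\varepsilon/2$.

Take a maximal $4/L$-separated subset of $\{\varrho<\delta/L\}$. It has $m'\gtrsim L^dW(\delta/L)$ points. By continuity, each of them is within $1/L$ of a point at which $\mu=\varepsilon/2$. Let $R\asymp L/\varepsilon$ be an integer, with a sufficiently large implied constant. Rounding these points to $(2\pi/R)\Z^d$ and using \eqref{eq:lip}, we get $m'$ distinct frequencies at which $|\mu-\varepsilon/2|\le\varepsilon/8$. The corresponding plane wave eigenfunctions span a space $\mathcal E$ of $R$-periodic functions, of dimension $m'$, such that
\[
\|(\mathcal T_\infty-\varepsilon/2)f\|_{per}\le\tfrac\varepsilon8\|f\|_{per}\qquad(f\in\mathcal E).
\]
Here $\|\cdot\|_{per}$ is the norm over one period.

Let $w(x):=\prod_j\sin(\pi x_j/(2R))$ on $[0,2R]^d$, and $w:=0$ elsewhere. Then $\|wf\|=\|f\|_{per}$ for every $R$-periodic $f$. Split the commutator $[\mathcal T_\infty,w]$ into blocks according to cubes of side $L$. Each block row and block column has $\lesssim1$ non zero blocks. Each block has norm $\lesssim L/R$, as is seen by subtracting a local value from $w$. Hence $\|[\mathcal T_\infty,w]\|\lesssim L/R$. Since $[\mathcal T_\infty,w]f$ depends only on the values of $f$ in $[-R,3R]^d$, our choice of $R$ gives
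\[
\|(\mathcal T_\infty-\varepsilon/2)\,wf\|\le\tfrac\varepsilon4\|wf\|\qquad(f\in\mathcal E).
\]

Choose $c_1$ so that $\Lambda\ge\max(5R/L,1/\delta)$. We place a translate of $w\mathcal E$ in the middle of each of the $N'$ cubes, where $\mathcal T$ acts as $\mathcal T_\infty$. Functions in different cubes have disjoint supports, and so do their images. Thus $\|(\mathcal T-\varepsilon/2)f\|\le\frac\varepsilon4\|f\|$ on a space of dimension $N'm'$. It follows that $\mathcal T$ has at least $N'm'$ eigenvalues in $[\varepsilon/4,3\varepsilon/4]$. Comparison with \eqref{eq:few} ends the proof.
\end{proof}

\begin{remark}[monolithic methods]\upshape
Let $\mathcal P$ be a preconditioner for the whole matrix $\cA$, not necessarily symmetric, which is the sum of a matrix of range $L$ and one of rank $k$. Suppose that $r(\mathcal P\cA)$ has norm at most $1/2$ in the norm of $\diag(A,S)$, for a polynomial $r$ of degree $j$ with $r(0)=1$. Write $r(\mathcal P\cA)^2=I-\mathcal P'\cA$. Then $\mathcal P'$ has range $4jL$ up to a matrix of rank $2jk$. The solution with right hand side $(0,f)$ has squared norm at most $2(S^{-1}f,f)$, so the dual block of $\mathcal P'$ satisfies
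\[
\|S^{1/2}\mathcal P'_{22}S^{1/2}+I\|\le\sqrt2/4 .
\]
The symmetric part of $-\mathcal P'_{22}$ is therefore a two-level preconditioner for $S$, of rank $4jk$ and with condition number at most $3$. If $A$ has a preconditioner as in Theorem~\ref{th:lower}, with $\kappa\ge3$, the theorem applies with $jL$ in place of $L$ and bounds $k_A+4jk$ from below.
\end{remark}

\section{Recap}\label{sec:recap}

\subsection{The optimal coarse dimension}

The solver for $\cA$ is MINRES with the preconditioner $\diag(M_A^{-1},M_S^{-1})$ given by \eqref{eq:twolevel}. With exact blocks, the eigenvalues have modulus between $(\sqrt5-1)/2$ and $(\sqrt5+1)/2$. Theorem~\ref{th:upper}(i) therefore gives a convergence rate that depends only on $d$ and $b$. We denote by $\kappa_0=\kappa_0(d,b)$ its bound on the two condition numbers.

To isolate the bulk term we use weak scaling. Fix a stencil and let $\ell\to\infty$ along problems with $|\Sigma|=o(\ell^d)$ for which $\Omega^\circ$ contains a cube of side $\ell/2$. For $\kappa\ge\kappa_0$, let $k_{\min}$ be the least value of $k_A+k_S$ over all two-level preconditioners of range $4L$ with condition numbers at most $\kappa$. Theorems~\ref{th:upper} and \ref{th:lower}, with $N'\gtrsim N\Lambda^{-d}$, give the following.

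\begin{corollary}\label{cor:law}
With $\Lambda=c_1\kappa^{c_1}$ and constants that depend only on $d$ and $b$,
\[
\boxed{\Lambda^{-2d}\,m(\Lambda L)\ \lesssim\ \liminf_{\ell\to\infty}\frac{k_{\min}}N\ \le\ \limsup_{\ell\to\infty}\frac{k_{\min}}N\ \lesssim\ m(L).}
\]
\end{corollary}

\begin{remark}[rough coefficients]\upshape
Multiply the rows of $G$ and of $G_C$ at each site by arbitrary matrices $a_x$ with $\gamma^{-1}\le a_x^Ta_x\le\gamma$. Then $A$, $S$ and the $\Gamma_y$ change by at most a factor $\gamma$. Both theorems therefore hold for such non periodic coefficients, with constants that also depend on $\gamma$.
\end{remark}

\subsection{Which problems are scalable}

From here on, constants may depend on the fixed stencil or differential operator, but not on $L$ or on the parameter $\lambda$. We call a stencil \emph{elliptic} if, at each real zero of $\Delta$, the first non zero homogeneous term of the Taylor expansion vanishes nowhere on $\R^d\setminus\{0\}$.

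\begin{theorem}\label{th:class}
Fix a stencil and $\kappa\ge\kappa_0$.
\begin{itemize}
\item[(a)] If the stencil is elliptic, then \eqref{eq:elliptic} holds. Hence $m$ is bounded, and Theorem~\ref{th:upper}(iii) applies with a number of local vectors per subdomain that is independent of $L$.
\item[(b)] If it is not elliptic, then $\liminf_\ell k_{\min}/N\to\infty$ as $L\to\infty$.
\item[(c)] If $\Delta$ has a real zero, there are a rational $a\ge0$ and an integer $j\ge0$, independent of $\kappa$, such that both limits in Corollary~\ref{cor:law} are of order $L^a(\log L)^j$ as $L\to\infty$. The constants here may depend on $\kappa$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) If $\Delta$ has no real zero, then $\varrho\gtrsim1$ and any $\Theta$ will do. Otherwise the real zeros are isolated and form a finite set $\Theta$. We have $\Delta(\theta)\asymp\prod_{\vartheta\in\Theta}|\theta-\vartheta|^{\nu_\vartheta}$, where $\nu_\vartheta$ is the order of vanishing. Lemma~\ref{lem:poly}(b), with $t=\min(1,\dist(\theta,\Theta))$, gives \eqref{eq:elliptic}. This implies $W(t)\lesssim t^d$.

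(b) Let the leading form at a real zero $\vartheta$ have degree $\nu_\vartheta$ and vanish at a real $\xi$ with $|\xi|=1$. The functions $L^{\nu_\vartheta}\Delta(\vartheta+\zeta/L)$ converge to this form locally uniformly on $\mathbb C^d$. By Hurwitz's theorem, $L\varrho(\vartheta+k\xi/L)\to0$ for each integer $k$. For large $L$, the set $\{\varrho<1/L\}$ thus contains any prescribed number of disjoint balls of radius $1/(2L)$. So $m(L)\to\infty$, and Corollary~\ref{cor:law} applies.

(c) The set of $(\theta,t)\in[-\pi,\pi]^d\times(0,1)$ with $\varrho(\theta)<t$ is the projection of a bounded semianalytic set. By \cite{CLR}, the volume of the fibres of such a set is a polynomial in globally subanalytic functions of $t$ and in their logarithms. Near $t=0$ these functions have convergent Puiseux expansions. Since $W(t)\gtrsim t^d$, it follows that $W(t)\asymp t^{d-a}|\log t|^j$ with $a$ and $j$ as stated. In particular $m(\Lambda L)\asymp m(L)$ for fixed $\Lambda$.
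\end{proof}

\section{Examples}\label{sec:examples}

We scale the mesh size to $1$. Lower bounds on $\varrho$ come from Lemma~\ref{lem:poly}(b). For upper bounds we use part (a): if $\Delta(\theta+\eta)>3^\nu\Delta(\theta)$ for a real $\eta$, then $\varrho(\theta)<|\eta|$.

\subsection{General first order constraints}

Let $\cB(\xi)=\sum_j\xi_jB_j$ be the symbol of a differential constraint with constant real coefficients, and let $r$ be its maximal rank on $\R^d$. It has \emph{constant rank} if its rank is $r$ for all real $\xi\ne0$. This is the usual hypothesis in compensated compactness \cite{Murat}. Let $G$ and $B$ be the centred difference versions of the gradient and of this constraint, and let $C=\lambda^{-1}I$ with $\lambda>0$.

\begin{corollary}
If $\cB$ has constant rank, then \eqref{eq:elliptic} holds with $\Theta=\{0,\pi\}^d$, uniformly in $\lambda$. Otherwise, let $s\ge1$ be the dimension of the real cone on which the rank is less than $r$. Then $\liminf_{\lambda\to\infty}m(L)\gtrsim L^s$. For this discretization, the bulk coarse dimension per subdomain is thus bounded uniformly in $L$ and $\lambda$ if and only if $\cB$ has constant rank.\end{corollary}

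\begin{proof}
With $\xi_j=\sin\theta_j$, we have
\[
\Delta=\lambda^{-n_p}\|\xi\|^{2n_u}\det\big(\|\xi\|^2I+\lambda\,\cB(\xi)^T\cB(\xi)\big).
\]
If the rank is constant, the non zero singular values of $\cB(\xi)$ are $\asymp\|\xi\|$. Then $\Delta\asymp\lambda^{-n_p}(1+\lambda)^r\|\xi\|^{4n_u}$, which gives \eqref{eq:elliptic}.

In general, $\lambda^{n_p-r}\Delta$ converges as $\lambda\to\infty$ to a non zero trigonometric polynomial that vanishes wherever the rank is less than $r$. This set contains $\gtrsim L^s$ points that are $1/L$-separated. By Hurwitz's theorem, $\varrho\to0$ at each of them, so that eventually $W(1/L)\gtrsim L^{s-d}$. The last assertion follows from Corollary~\ref{cor:law}, because $\Lambda$ does not depend on $\lambda$.
\end{proof}

The divergence and the curl have constant rank. For incompressible rubber reinforced by inextensible fibres in a direction $e$, the constraint is $\cB(\xi)u=(\xi\cdot u,\ (e\cdot\xi)(e\cdot u))$. Its rank drops on the hyperplane $e\cdot\xi=0$. For large $\lambda$, any two-level preconditioner with bounded condition number then needs $\gtrsim L^{d-1}$ coarse vectors per subdomain, which is the size of the whole interface.

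\subsection{Stable and unstable elements for elasticity}

Consider mixed elasticity with shear modulus $1$ and Lam\'e coefficient $\lambda\in[1,\infty]$, for a conforming pair on a periodic mesh. By Korn's inequality, $A(\theta)$ has $d$ eigenvalues $\asymp|\theta|^2$ and the others are $\asymp1$. For an inf-sup stable pair such as Taylor--Hood, $S(\theta)\asymp I$ for $\theta\ne0$. Then $\Delta\asymp|\theta|^{4d}$ and $m(L)\asymp1$, uniformly in $\lambda$.

For the unstable $Q_1$--$P_0$ element on a Cartesian grid,
\[
\|B(\theta)\|^2=4\sum_j\sin^2\frac{\theta_j}2\prod_{k\ne j}\cos^2\frac{\theta_k}2 .
\]
Let $\eta_1\ge\dots\ge\eta_d$ be the distances from the $\theta_j$ to $\pi$, in decreasing order. The term with the largest $|\theta_j|$ dominates the sum, so that
\[
\Delta\asymp|\theta|^{4d}\big(\lambda^{-1}+\eta_1^2\cdots\eta_{d-1}^2\big).
\]
For $d=2$, condition \eqref{eq:elliptic} holds with $\Theta=\{0,(\pi,\pi)\}$, uniformly in $\lambda$. Inf-sup stability is therefore not necessary for scalability.

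For $d=3$, we get $\varrho\gtrsim\min(|\theta|,\lambda^{-1/2}+\eta_2)$. We also get $\varrho\lesssim\lambda^{-1/2}$ on the segments where $\eta_2=0$ and $\eta_1\ge1$. Consequently, for some constant $c>0$,
\[
m(L)\asymp L\quad\text{if }L\le c\sqrt\lambda,\qquad m(L)\asymp1\quad\text{if }L\ge\sqrt\lambda/c .
\]

\subsection{Optimal control}

\paragraph{A fractional exponent.} Let $A=I$ and $C=0$, and let $B$ be the backward Euler finite difference heat operator with unit time step. The first of the $d$ variables is time, and $\theta=(\theta_1,\theta')$. Then $\Delta\asymp\theta_1^2+|\theta'|^4$ and $\varrho\asymp|\theta_1|+|\theta'|^2$. Hence $m(L)\asymp L^{(d-1)/2}$, although $\Delta$ has a single real zero.

\paragraph{A case where GenEO is not optimal.} Let $K_h$ and $M_h$ be the $Q_1$ stiffness and mass matrices in three dimensions. Distributed control of the Poisson equation gives $A=\diag(M_h,\lambda M_h)$, $B=(K_h,-M_h)$ and $C=0$. Here $\Delta\asymp\lambda^2(|\theta|^4+\lambda^{-1})$, so \eqref{eq:elliptic} holds with $\Theta=\{0\}$, uniformly in $\lambda>0$.

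On the other hand, the one dimensional mass stencil annihilates $x\mapsto(\sqrt3-2)^x$. By the tensor structure, $p(x)=(\sqrt3-2)^{x_1+x_2}f(x_3)$ satisfies $B^Tp=0$ for every $f$. On interior cubic subdomains, the local Schur complements of \cite{NT} therefore have kernels of dimension $\gtrsim L$, and that method puts these kernels in its coarse space. In the bulk, $O(1)$ vectors per subdomain suffice.

\section{Conclusion and outlook}

For saddle point problems with a local splitting and a periodic bulk, the order of the optimal coarse dimension can be read from the complex zeros of one scalar polynomial, uniformly in the coefficients. Schwarz methods with local solvers that know nothing about the kernel attain this order in the bulk. A bounded number of coarse vectors per subdomain suffices there exactly when the stencil is elliptic.

Three limitations remain. The $O(|\Sigma|)$ boundary vectors are not shown to be local, and for standard boundary conditions far fewer should be needed. The constants depend on the number of unknowns per period, so finely resolved microstructures and unstructured meshes need another argument. Finally, for non elliptic stencils we do not know whether the logarithmic factor in Theorem~\ref{th:upper}(ii) can be removed.

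\end{document}
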